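# Temporary Example Memory Requires Linear Overhead, Even on Infinite Languages

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bounded example memory (*Bem*) learner identifies languages in the limit from positive data while storing a bounded number of examples. A temporary example memory (*Tem*) learner must also eventually discard every example that stops being presented. Jain, Lange, Moelius, and Zilles proved that, for classes of infinite languages, two temporary examples can replace one permanent example. They left open what happens for larger memories.

We show that their result does not extend with any constant, or even sublinear, number of additional examples. Whenever $k\ge 60(d+4)$, some indexable class of infinite languages can be identified with $k$ examples in the *Bem* sense, but *not* with $k+d$ examples in the *Tem* sense. The proof combines a diagonalization with random tournaments and structural Ramsey theory.

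*Key words:* Inductive inference, incremental learning, temporary memory, Ramsey theory

---

An incremental learner reads a stream of examples and retains only a little of it. Lange and Zeugmann [LZ96] formalized this within Gold's model [Gol67]: a $Bem_k$-learner carries its current conjecture and at most $k$ past examples from one step to the next. In the $Tem_k$ model [LMZ08, JLMZ10], an example that is no longer presented must eventually leave the memory.

Jain, Lange, Moelius, and Zilles showed that, for arbitrary classes, no amount of temporary memory can replace one permanent example [JLMZ10, Theorem 17]. For classes of *infinite* languages, they found the restriction much milder. Unbounded temporary memory is then as powerful as unbounded permanent memory, and every $Bem_1$-learnable class is $Tem_2$-learnable [JLMZ10, Theorems 23 and 26]. The second result works because an infinite language keeps supplying new examples, which can stand in for an old one.

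Their Problem 27 asks for which $m\ge k$ some class of infinite languages is $Bem_k$-learnable but not $Tem_m$-learnable. Their hierarchy theorem provides such classes for $m<k$, and we know of no stronger published bound. The case $k=1$ suggests that one spare example might always suffice.

We prove that the number of spare examples must grow *linearly*. For every $k\ge240$, there is an indexable class of infinite languages that is $Bem_k$-learnable but not $Tem_m$-learnable for any $m\le \frac{61}{60}k-4$ (Theorem 9 and Corollary 10).

In the construction, a *Bem*-learner keeps an old example that records which of many *rounds* it is in. A *Tem*-learner must transfer this information to later examples, which we call the *tokens* of the round. We then present the tokens of one round as important data in another, until the learner confuses two rounds. There are two obstacles.

First, the learner is obliged to forget only on a complete text, which already contains the tokens of earlier rounds. Section 2 shows how to omit some of these tokens without being detected.

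Second, the learner can resolve a confusion by discarding one token, and may later replenish its supply from the data. Section 3 shows how to prevent replenishment when the number of spare examples is a small fraction of $k$.

Other memory restrictions have been studied since [JLMZ10], including ordinal-bounded memory [CJS12], finitely many memory changes [KS20], and bounded memory for language generation [KMSV26]. The combinatorial ideas that we borrow are credited where they are used.

## 1 Preliminaries

A *language* is a subset of $\mathbb N$, and $\langle\cdot,\cdot,\cdot\rangle$ is a computable bijection from $\mathbb N^3$ to $\mathbb N$. A *text* for $L$ is an infinite sequence over $L\cup\{\#\}$ in which every element of $L$ occurs. A *word* is a finite sequence without $\#$, and its *content* is the set of its entries. A class is *indexable* if it has an enumeration with uniformly decidable membership.

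A *learner* has a *state* $(j,X)$, consisting of a conjecture $j$ and a finite memory $X\subseteq\mathbb N$. It starts with a fixed conjecture and empty memory. On input $x$, a partial computable function produces its next state $(j',X')$, where $X'\subseteq X\cup\{x\}$.

**Definition 1 (Lange and Zeugmann [LZ96])** A learner *$Bem_kTxt$-identifies* a class $\mathcal L$ if the following hold on every text for every $L\in\mathcal L$: all its states are defined, all its memories have size at most $k$, and its conjectures converge to a single r.e. index for $L$.

**Definition 2 (Jain, Lange, Moelius, and Zilles [JLMZ10])** The learner *$Tem_kTxt$-identifies* $\mathcal L$ if, in addition, each example that occurs finitely often in such a text is in the memory at only finitely many steps.

We write $Bem_kTxt$ and $Tem_kTxt$ for the corresponding collections of classes.

A *$k$-store* is a memory update rule without conjectures. It takes a set $X$ of size at most $k$ and an input $x$ to a set $X\cdot x\subseteq X\cup\{x\}$ of size at most $k$. The notation $X\cdot w$ extends this to words. Finite sets $S$ and $T$ are *separated* by the store if $\emptyset\cdot u\ne\emptyset\cdot v$ for all words $u$ with content $S$ and $v$ with content $T$.

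Let $L_e=\{\langle e,0,x\rangle\mid x\in\mathbb N\}$. The next lemma turns stores into learning problems.

**Lemma 3** For each $e$, let $\mathfrak A_e$ be a $k$-store over $L_e$. Suppose that these stores are uniformly computable on the memories reachable from $\emptyset$. Then there is an indexable class $\mathcal L\in Bem_kTxt$ of infinite languages such that:

(a) every $L_e$ belongs to $\mathcal L$;

(b) every learner identifying $\mathcal L$ reaches different states on any two words over $L_e$ whose contents are separated by $\mathfrak A_e$.

*Proof.* The memories reachable by words with a given finite content can be computed by a finite search. Hence separation is decidable. For each pair $(S,T)$ separated by $\mathfrak A_e$, with code $c$, put $Z=\{\langle e,c+1,x\rangle\mid x\in\mathbb N\}$. Let $\mathcal L$ consist of all $L_e$ and all these languages $S\cup Z$ and $T\cup Z$. This is an indexable class of infinite languages.

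To identify it, conjecture $L_e$ and simulate $\mathfrak A_e$ until an element of some $Z$ appears. From then on, continue the simulation inside a padded conjecture, processing each subsequently presented element of $L_e$ just once. Conjecture $S\cup Z$ if the simulated memory is reachable by a word with content $S$, and $T\cup Z$ otherwise. Only finitely many updates occur, and the last conjecture is correct by separation.

For (b), append the same text for $Z$ to both words. The results are texts for different members of $\mathcal L$. □ (*Lemma 3*)

We use the following theorem. It is usually stated for one isomorphism type of subset at a time, and the form below follows by iteration. See also [HN19].

**Theorem 4 (Nešetřil and Rödl [NR77]; Abramson and Harrington [AH78])** Fix a finite relational signature and $c,q\ge1$. For every finite linearly ordered structure $\mathfrak B$, there is a finite linearly ordered structure $\mathfrak C$ with the following property. However the subsets of $\mathfrak C$ of size at most $q$ are colored with $c$ colors, there is an induced copy of $\mathfrak B$ in which any two such subsets inducing isomorphic substructures have the same color.

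## 2 Omissions that a store cannot detect

Deterministic algorithms with little memory cannot reliably distinguish streams with few distinct items from streams with many [CK16]. We need a version in which every presented item is *beaten*, in a fixed tournament, by a single omitted item. Following Erdős [Erd63], we choose the tournament at random. The argument is related in spirit to memory lower bounds for learning a row of a pseudorandom matrix [Raz17].

**Lemma 5** For all $m,\ell\ge1$, there is a tournament on some $V=\{1,\dots,n\}$ with the following property. Take any $m$-store, any memory $X_0$, and any words $w_1,\dots,w_n$ with pairwise disjoint contents of size at most $\ell$. Then there are $a\in V$ and concatenations $u,v$ of these words such that:

(a) $X_0\cdot u=X_0\cdot v$;

(b) $u$ uses every $w_i$;

(c) $v$ uses only words $w_i$ for which $a$ beats $i$.

*Proof.* Let $n$ be large. Implied constants depend only on $m$ and $\ell$. Put
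$$N=\log_2 n,\qquad \nu=\lceil N^3\rceil,\qquad \theta=(\ell(\nu+m)+m+1)^m,$$
$$\eta=1/(4\theta),\qquad \Delta=\lceil100N/\eta^2\rceil.$$
Let $B(K)$ be the set of vertices that beat every member of $K$. Say that $i$ *splits* $Y$ if $|Y\cap B(\{i\})|$ differs from $|Y|/2$ by at most $\eta|Y|/2$. With probability tending to 1, a random tournament satisfies both of the following.

- (T1) If $|K|\le N/4$, then $|B(K)|\ge\sqrt n$.
- (T2) If $|Y|\ge\Delta$, then fewer than $\Delta$ vertices fail to split $Y$.

For (T1), $|B(K)|$ is binomial with mean at least $n^{3/4}/2$, so Chernoff's bound and a union bound apply.

If (T2) fails for $Y$, then some set $I$ of $\lceil\Delta/2\rceil$ vertices deviates in a common direction. The number of arcs from $Y$ to $I$ then differs from its mean, $(|Y||I|-|Y\cap I|)/2$, by at least $\eta|Y||I|/4$. By Hoeffding's inequality, this has probability at most $2\exp(-6N|Y|)$. There are at most $n^{2|Y|}$ pairs $(Y,I)$ for each size of $Y$, so a union bound again applies.

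Fix such a tournament. Regard the store as an automaton over $V$, in which reading $i$ means reading $w_i$. The *support* of a memory $q$ consists of those $i$ for which $w_i$ contains an element of $q-X_0$. A support has size at most $m$, and reading $i$ adds at most $i$ to it. At most $(\ell|K|+m+1)^m$ memories have support within $K$.

Let $\mathrm{Loop}(q)$ be the set of vertices that occur in some word leading from $q$ back to $q$. For any $R\subseteq V$, one can go from any memory, by a word over $R$, to a memory $q$ with $R\subseteq\mathrm{Loop}(q)$. To do so, enter a terminal strongly connected component of the $R$-transitions.

We choose memories $q_0=X_0,q_1,\dots$ until their loop sets cover $V$. Suppose that $q_j$ has been chosen, and let $U$ be the set still uncovered.

*Case 1:* $|U|>N\Delta(\nu+1)^{m+1}$. Let $K_0$ be the support of $q_j$. Let $\mathrm{Bad}(q,K)$ consist of those $a\in B(K_0\cup K)$ for which $q$ cannot be reached from $q_j$ using only vertices beaten by $a$.

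Form $R$ from $\nu$ independent uniform samples from $U$. With positive probability, both of the following hold.

(i) For every $q$ with $R\subseteq\mathrm{Loop}(q)$, we have $|U-\mathrm{Loop}(q)|\le|U|/N$.

(ii) Suppose that $K\subseteq R$, $|K|\le m$, $q$ has support within $K_0\cup K$, and $|\mathrm{Bad}(q,K)|\ge\Delta$. Then every $i\in R-K$ splits $\mathrm{Bad}(q,K)$.

Indeed, (i) fails with probability at most $n^{O(1)}\exp(-N^2)$. For (ii), there are at most $(\nu+1)^{m+1}$ choices of sample positions for $K$ and $i$, and $O(1)$ choices of $q$ once $K$ is known. By (T2), the failure probability is $O(1/N)$.

Fix such an $R$. Choose $q_{j+1}$ reachable from $q_j$ over $R$, with $R\subseteq\mathrm{Loop}(q_{j+1})$. A shortest such path has length less than $\theta$.

Follow this path while maintaining a set $K\subseteq R$, initially empty, such that $K_0\cup K$ contains the current support. For each input $i$, add $i$ to $K$ and make the transition. If now $|K|=m+1$, remove a member outside the new support.

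The quantity $2^{|K|}|\mathrm{Bad}(q,K)|$ starts at 0. A transition on $i\in K$ cannot increase it. Moreover,
$$\mathrm{Bad}(q,K\cup\{i\})=\mathrm{Bad}(q,K)\cap B(\{i\}).$$
So by (ii), each addition or removal either leaves the quantity at most $2^{m+1}\Delta$ or multiplies it by at most $(1-\eta)^{-1}$. Since $(1-\eta)^{-2\theta}\le2$, it ends at most $2^{m+2}\Delta$.

*Mark* the at most $2m$ vertices of the final set $K_0\cup K$. For all but $2^{m+2}\Delta$ of the vertices $a$ beating them, $q_{j+1}$ is reachable from $q_j$ using vertices beaten by $a$. By (i), this case occurs $O(N/\log N)$ times.

*Case 2:* otherwise. Only $N^{O(1)}$ memories are reachable from $q_j$ over $U$. Sampling as for (i) gives a set $R\subseteq U$ of size $O(\log N)$ such that, for each of these memories, a loop set containing $R$ covers more than half of $U$. Choose $q_{j+1}$ reachable over $R$ with $R\subseteq\mathrm{Loop}(q_{j+1})$, and mark all of $R$. This case occurs $O(\log N)$ times.

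Altogether, $o(N)$ vertices are marked, and Case 1 produces $N^{O(1)}$ exceptions. By (T1), some nonexceptional $a$ beats every marked vertex. Hence some word $v$ satisfying (c) passes through all the $q_j$. Inserting loops at these memories gives $u$. □ (*Lemma 5*)

## 3 Boards and followers

This section contains the finite combinatorial part of the lower bound. Fix $r$ and $t$, and let $m=r+t$.

Intuitively, a *board* describes a machine that stores $r$ examples. A *follower* has $t$ spare places. It must track the machine while remembering which tokens it started with.

**Definition 6** A *board* consists of the following.

(a) A linearly ordered set of *vertices*, each a *cell* or a *group*. A group $g$ has *tokens* $(g,1),\dots,(g,m)$, and the second coordinate is the token's *role*. The *letters* are the cells and the tokens. For a set $X$ of letters, $V(X)$ consists of its cells and the groups of its tokens.

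(b) A family of *initial sets*, each consisting of $r$ cells.

(c) A partial function $\delta$ that takes a set $A$ of at most $r$ letters and a letter $x$ to a subset of $A\cup\{x\}$. Each value has at most $r$ letters, including at least two cells.

A set of vertices induces a sub-board by restriction.

A word with at least $r$ distinct cells has an *outcome*, defined as follows. If its first $r$ distinct letters do not form an initial set, the outcome is $(\mathrm{hunt},A)$, where $A$ consists of its $r$ least cells. Otherwise, start from that initial set and apply $\delta$ to the rest of the word. If an undefined value $\delta(A,x)$ is encountered, stop with outcome $(\mathrm{halt},A\cup\{x\})$. If none is encountered, the outcome is $(\mathrm{run},A)$, where $A$ is the final set.

**Definition 7**

(a) A *follower* consists of a number $a\le m$ and an $m$-store over the letters of each board. Which letters it keeps from $X\cup\{x\}$ must depend only on the isomorphism type of the sub-board on $V(X\cup\{x\})$, with $X$ and $x$ marked.

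(b) A *play* consists of a group $g$, its *label*, and a word $w$ with at least $r$ distinct cells and no token of $g$. Its *memory* is $\{(g,1),\dots,(g,a)\}\cdot w$. Its *outcomes* are those of all words with the same content as $w$.

(c) The follower is *sound* if any two plays on the same finite board that have the same memory also have the same label and a common outcome.

For fixed $r$ and $m$, there are only finitely many followers.

**Theorem 8** If $t\ge2$ and $r\ge60t$, then no follower is sound.

*Proof.* Suppose that a sound follower exists. Call an outcome $(\cdot,A)$ of a play with memory $X$ *retained* if $V(A)\subseteq V(X)$.

**Claim 1.** Every play with memory $X$ has its label in $V(X)$ and has a retained outcome. Further, let two plays, possibly on different boards, have memories $X$ and $X'$. Any isomorphism of the sub-boards on $V(X)$ and $V(X')$ that takes $X$ to $X'$ takes the first label to the second. It also takes some retained outcome of the first play to one of the second.

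*Proof of Claim.* Restrict both boards to the finitely many vertices involved, and glue disjoint copies of them along the isomorphism. Extend the two orders to a linear order, and add no initial sets or transitions. The plays now have the same memory, and their boards overlap exactly in $V(X)$. Soundness gives the assertions about the isomorphism. For the first assertion, use two copies of one play. □ (*Claim 1*)

*Scripts.* Put $b=14t$ and $s=t+b=15t$. We define special plays, called *scripts*, together with their boards. The groups are the real numbers, and they precede all cells. The cells are ordered by their time of presentation. No letter is presented twice.

Each token is either *open* or *closed*, and initially all are open. A token is *live* from its presentation until it is *killed*. At most $b$ tokens may be live at a time.

A script is a finite nonempty sequence of *phases*. Phase $i$ ends by presenting some *bulk cells*, followed by $s+1$ further cells called *seals*. It has integer parameters $n_i$ and $p_i$, where $p_i$ may be chosen freely subject to
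$$s+1\le p_i\le r-b-s-1. \tag{1}$$
There are three kinds of phase.

- The *first phase* has $2r$ bulk cells, and $n_1=r$. The initial sets of the board are the $r$-subsets of these cells.
- An *ordinary phase* has $n_i=r-b$ bulk cells. It begins with at most one of four actions: present an open token outside the label's group, close finitely many tokens, reopen some live tokens, or kill a closed live token. With no action, the phase is *idle*.
- A *probing phase* begins by presenting one new cell for each live token, called that token's *probe*. It has $n_i=r-|R|$ bulk cells, where $R$ is the set of live tokens.

A probe is *lost* if it is absent from the follower's memory just after the bulk cells of its phase. Let $Z_i$ be the set of tokens that are closed and not live after the action of phase $i$. These sets increase with $i$.

The probes and bulk cells of phase $i$ have *level* $2i-1$, and its seals have level $2i$. The level and phase of a set are those of its largest cell. A set is *active* in either of two cases:

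- it has even level and more than $s$ cells;
- it has odd level, and it has more than $s$ cells of lower level or at least $r-b$ cells in all.

To form $\mathrm{trim}_i(Y)$, delete from $Y$ the tokens of $Z_i$ and each probe of phase $i$ whose token is in $Y$. Then, among the cells that are not probes of phase $i$, keep only the $n_i$ largest.

For an active set $A$ of at most $r$ letters, define $\delta(A,x)$ by these rules.

1. If $x$ is a cell of lower level than $A$, or a token closed in the phase of $A$, the value is $A$.
2. If $A$ has level $2i$, and $x$ is a seal of phase $i$ or a token open in that phase, the value is $A\cup\{x\}$.
3. If $A$ has level $2i-2$ or $2i-1$, and $x$ is a cell of level $2i-1$, the value is $\mathrm{trim}_i(A\cup\{x\})$. The same applies if $A$ has level $2i-1$ and $x$ is a token open in phase $i$.
4. If $A$ has level $2i-1$ and at least $r-b$ cells, and $x$ is a seal of phase $i$, the value consists of $x$, the tokens of $A$, and the $p_i$ largest cells of $A$.

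All other values are undefined. Overriding the rules, $\delta(A,x)$ is also undefined in two situations: when it would have more than $r$ letters, and when $A\cup\{x\}$ contains both a lost probe of some phase $i$ and a cell of level at least $2i$. The follower never holds such a probe when such a cell is available. So the last clause does not affect its behavior, and the definition is not circular.

Call a set *reachable* if $\delta$ produces it from an initial set using letters presented so far. Induction over rules 1–4 gives the following invariants.

- A reachable set of level $2i$ has exactly $p_i$ cells besides the seals of phase $i$.
- A reachable set of level $2i-1$ has more than $s$ cells of lower level, or has $n_i$ cells besides the probes of phase $i$. It contains no such probe together with its token.
- A reachable set of level at least $2i-1$ contains no token of $Z_i$.

In particular, every reachable set is active. The level can decrease only from $2i-1$ to $2i-2$, when a token replaces a probe before any bulk cell of phase $i$ has been read. The older cells are then unchanged.

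**Claim 2.** For each phase $i$, the following hold.

(a) Just after the bulk cells, the memory contains the $n_i$ largest of them.

(b) At the end of the phase, the memory contains all seals of the phase and fewer than $r-b$ other cells. At most $s$ of its cells have level below $2i-1$.

(c) At the end of the phase, every retained outcome is a run outcome of level $2i$.

*Proof of Claim.* We use induction on $i$. No hunt outcome exists just after the bulk cells of phase 1. Afterwards, (a) for phase 1 and the inequality $m<2r$ show that one of the $r$ least cells is gone. Thus no hunt outcome is retained at any moment considered.

Consider the moment just after the bulk cells of phase $i$. By (b) for the preceding phase, if there is one, a reachable set whose cells are in memory has level $2i-2$ or $2i-1$. One of the rules applies to such a set and any presented letter. By (1) and the choice of $n_i$, the value has at most $r$ letters. Lost probes are not in memory, so no halt outcome is retained.

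By Claim 1, some run outcome is therefore retained. Every run outcome at this moment contains the $n_i$ largest bulk cells, by rule 3. This proves (a), and leaves room for at most $m-n_i\le s$ older cells.

At the end of the phase, a reachable set whose cells are in memory consequently has level $2i$, or has level $2i-1$ and at least $r-b$ cells. Again a rule applies to every presented letter without exceeding $r$ letters, so no halt outcome is retained. Every run outcome contains all $s+1$ seals. Hence so does the memory, which has at most $m-s-1=r-b-1$ other cells. □ (*Claim 2*)

At the end of a script, let $H$ be the set of tokens in memory. We call these tokens *held*. The script's *view* consists of $H$ and the set of closed tokens of the groups in $V(H)$. Its *count* is the number of cells in memory other than the last phase's seals. A group other than the label is *unused* if none of its tokens has ever been presented or closed.

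**Claim 3.** Suppose that two scripts have the same view and count. Then the map between their memories that fixes groups and preserves the order of cells is an isomorphism as in Claim 1.

Suppose also that they have the same live tokens. Extend both by a phase with the same instructions, where any presented token belongs to a group in $V(H)$ or to a group unused in both. Then their views and counts remain equal, and corresponding probes are lost.

*Proof of Claim.* By Claim 2(b), the sub-board on the memory's vertices has no initial set. Its active sets are exactly those with more than $s$ cells, including one of its $s+1$ largest cells. On these sets, $\delta$ is given by rules 1 and 2. So the view and count determine the sub-board.

The rules of the next phase distinguish the older cells only by their order. They distinguish tokens only by being closed or live, and by their new probes. Thus the isomorphism extends to the new letters, and the follower behaves identically. □ (*Claim 3*)

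An order automorphism of $\mathbb R$ transforms a script and the follower's behavior together. We can therefore move the used groups that have no held or live token away from any given finite set, while fixing all groups that have one. We do this without comment whenever particular groups need to be unused.

A script is *stable* if no sequence of idle phases changes $H$. Idle phases can only shrink $H$, so every script has a stable extension by idle phases. The next claim says that the count cannot be used to keep two stable scripts apart.

**Claim 4.** Two stable scripts with the same view can each be extended by one idle phase so that their counts become equal.

*Proof of Claim.* Extend one script by an idle phase with parameter $p$. Every retained outcome has exactly $p$ cells besides the new seals. By Claims 1 and 3, different values of $p$ give different counts.

By (1), each script thus attains $r-44t-1$ different counts. All counts lie between $s+1$ and $r-b-1$, a range of $r-29t-1$ integers. Since $r>59t+1$, the two sets of counts intersect. □ (*Claim 4*)

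Call a live token *pinned* if one of its probes has been lost.

**Claim 5.**

(a) If a live token is pinned or has never been closed, then it belongs to every run outcome. Its group therefore belongs to $V(H)$.

(b) If $y$ is pinned in one stable script and killed in another, then their views differ.

*Proof of Claim.* A token that has never been closed is taken when read, and live tokens are never removed.

Suppose instead that $y$ has a lost probe $z$ in phase $i$. A computation that does not halt must read $z$ at level $2i-2$ or $2i-1$. From then on, its set contains $z$ or $y$. It must reach level $2i$, and it cannot do so while holding $z$. Hence it holds $y$ from that point on. Claims 1 and 2(c) now give (a).

If the views in (b) were equal, Claims 4, 3, and 1 would give idle extensions with corresponding retained outcomes. The first outcome contains $y$, and the second does not. This is impossible, because the correspondence fixes tokens. □ (*Claim 5*)

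*Bundles.* A *bundle* is a finite nonempty set of stable scripts with the same view, the same count, and the same set $R$ of live tokens. To *operate* on a bundle, we apply the same phase to every member, followed by idle phases that restore stability. Presented tokens will always be as in Claim 3, so the result is again a bundle. By Claims 3 and 4, two bundles with the same view and live tokens can be *united* after one idle phase each.

A token is *pinned in a bundle* if it is pinned in some member. A bundle is *secure* if its unpinned live tokens have never been closed in any member and lie in distinct groups. Its *excess* is $|H|-|R|$.

**Claim 6.** The least excess $\varepsilon$ of a secure bundle satisfies $0\le\varepsilon\le t$. Call a secure bundle *tight* if its excess is $\varepsilon$. Then:

(a) An operation on a tight bundle that kills nothing and preserves security gives a tight bundle. It changes $H$ only by adding the presented token, if there is one.

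(b) After a probing phase is applied to a tight bundle, at most $t-\varepsilon$ live tokens are unpinned.

(c) Some tight bundle has $|R|\le t$ and $|H|\le t$.

*Proof of Claim.* Let $y$ be pinned in a secure bundle. Close $y$, and then kill it. Both operations preserve security. By Claim 5(b), the second changes the view. It does not change which tokens are closed, so it shrinks $H$. Thus a pinned token can be killed without increasing the excess.

Once all pinned tokens have been killed, the live tokens lie in distinct groups. These groups belong to $V(H)$ by Claim 5(a), so $\varepsilon\ge0$. After the first phase, Claim 2(a) gives $|H|\le t$, so $\varepsilon\le t$.

Part (a) follows from minimality.

For (b), consider the memory just after the bulk cells. It contains all $r-|R|$ of them and, by (a), $|R|+\varepsilon$ tokens. At most $t-\varepsilon$ probes can remain.

For (c), probe a tight bundle and then kill all its pinned tokens as above. This gives $|R|\le t-\varepsilon$ and $|H|=|R|+\varepsilon$. □ (*Claim 6*)

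Fix a bundle as in Claim 6(c), with held set $H_0$ and live set $R_0$, and call it the *base*. A tight bundle *adds* $Y$ if its held set is $H_0\cup Y$, its live set is $R_0\cup Y$, and its view has the same closed tokens as the view of the base.

**Claim 7.** Let $I$ be an open interval disjoint from $V(H_0)$. Let $G$ be a nonempty set of at most $t$ tokens with groups in $I$. Then some tight bundle adds $B\cup G$ and has all of $G$ pinned, where $B$ consists of at most $6t$ tokens from distinct groups in $I-V(G)$. These groups can be chosen outside any given finite set.

*Proof of Claim.* *Step 1: pin one token of each role.* We construct a tight bundle adding a set $C$ of at most $3t$ tokens from distinct groups of $I$. For each role occurring in $G$, the set $C$ will contain a pinned *representative* with that role.

Start from the base and treat the roles in turn. Present $t+1$ tokens of the current role from distinct unused groups of $I$, and then probe. By Claim 6, the bundle remains tight and one of these tokens is pinned. Make it the representative.

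Suppose that $C$ now contains a set $Y$ of $t+1$ pinned nonrepresentatives. Close them. For each $y\in Y$, consider the bundle obtained by then killing $y$. By Claim 5(b), the held sets of these bundles differ from one another and from the current held set.

By minimality of $\varepsilon$, each of these bundles has therefore dropped exactly one token, and the dropped tokens are distinct. By Claim 5(a), the token dropped on killing $y$ is not in $C-\{y\}$. Since $|H_0|\le t$, for some $y$ the dropped token is $y$ itself. Choose that bundle and reopen $Y-\{y\}$. The result is tight and adds $C-\{y\}$.

Repeat this deletion as long as possible before treating the next role. Then $C$ has at most $t$ representatives, at most $t$ other pinned tokens, and at most $t$ unpinned tokens. At no time are more than $5t+1$ tokens live.

*Step 2: pin any single token of $G$.* Let $B$ consist of two copies of $C$ within $I$, each preserving order and roles. Place one to the left of $V(G)$ and one to the right.

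Given $y\in G$, let $c$ be the representative of its role. Map $c$ to $y$, the tokens before $c$ to their left copies, and the tokens after $c$ to their right copies. This map extends to an order automorphism fixing $\mathbb R-I$. Apply it to the bundle from Step 1, and present the rest of $B$. By Claim 6(a), the result is tight, adds $B\cup\{y\}$, and has $y$ pinned.

*Step 3: pin all of $G$.* We show by induction that, for each nonempty $G'\subseteq G$, some tight bundle adds $B\cup G'$ and has $G'$ pinned. Step 2 handles singletons.

Otherwise, choose distinct $y,y'\in G'$. Present $y$ to the bundle for $G'-\{y\}$. This preserves security, because $y$ has never been closed and all other live tokens of its group are pinned. Similarly, present $y'$ to the bundle for $G'-\{y'\}$. By Claim 6(a), both results add $B\cup G'$. Unite them. Every token of $G'$ is pinned in the union. □ (*Claim 7*)

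We can now make two labels collide. The set $H_0$ is nonempty by Claim 1, and we may assume that $V(H_0)\subseteq(0,1)$. Translating by 2 gives a second base, with held set $H_0'$.

Apply Claim 7 to the first base with $I=(1,\infty)$ and $G=H_0'$. Apply it to the second with $I=(-\infty,2)$ and $G=H_0$. Choose the resulting sets $B$ and $B'$ with disjoint groups. Present $B'$ to the first bundle and $B$ to the second. At most $t+t+12t=b$ tokens are live in either.

In each bundle, close the tokens that are closed in the view of the other base. These tokens are pinned or have not been presented, so security is preserved. By Claim 6(a), both bundles now hold $H_0\cup H_0'\cup B\cup B'$ and have the same view.

Claims 4, 3, and 1 imply that their members have the same label. But one label lies in $(0,1)$ and the other in $(2,3)$, a contradiction. □ (*Theorem 8*)

## 4 The lower bound for infinite languages

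We now show that a *Tem*-learner with too little memory would yield a sound follower. The outer construction searches for mind changes in stages, in the manner of locking-sequence arguments [BB75] and of [JLMZ10, Theorem 17]. We then use Ramsey theory to make the learner's behavior depend only on isomorphism types, as in [Yao81] and [BPT13].

**Theorem 9** Let $d\ge0$ and $k\ge60(d+4)$. There is an indexable class of infinite languages in $Bem_kTxt-Tem_{k+d}Txt$.

*Proof.* Put $r=k-3$, $t=d+3$, and $m=r+t=k+d$. Then Theorem 8 applies.

For each of the finitely many followers, choose a finite board witnessing its unsoundness. Let $\mathfrak B$ be the ordered disjoint union of these boards.

Boards can be encoded in a finite relational signature. Use one relation for groups, one for initial sets, and one for each form that a statement $\delta(A,x)=A'$ can take on the increasing tuple of its vertices. Conversely, any structure in this signature gives a board after ill-formed or mutually contradictory tuples are discarded. Discarding them does not affect induced copies of $\mathfrak B$.

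We shall color each set of at most $m+1$ vertices by the transition table of an $m$-store on its letters, expressed in terms of positions and roles. The color of a single group will also include a number at most $m$. The number of colors depends only on $m$. Let $\mathfrak C$ be a board given by Theorem 4 for $\mathfrak B$ and such colorings, and let $h$ be its number of groups.

Fix a tournament on $\{1,\dots,n\}$ from Lemma 5, with $\ell=mh$. Also fix a number $N$ that is sufficiently large in terms of $r$ and $m$.

*The construction.* Let $M$ be the $e$-th learner in an effective enumeration. We *create* the elements $\langle e,0,0\rangle,\langle e,0,1\rangle,\dots$ of $L_e$ in this order, and compare elements by this order. Each element is assigned a stage and is declared a *key*, a *filler*, or a *cell*.

A stage begins with a word $\sigma$ whose content is the set of elements created so far. Throughout the stage, we search in the background for a word $\tau$ over created elements such that the conjectures of $M$ after $\sigma$ and $\sigma\tau$ are defined and different. If one is found, the stage ends. The next stage begins with $\sigma\tau$ followed by all created elements.

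Meanwhile, the stage runs *rounds* $1,2,\dots$, the first of which opens at once. A round opens by creating its $N$ keys. At every subsequent computation step, one filler is created for the most recently opened round. Hence all of $L_e$ is created, even if some computation diverges.

A round has either no *candidates* or $n$ candidates, fixed when it opens. The candidates are disjoint families of completed rounds, indexed by the vertices of the tournament. Each completed round has a list of $m$ of its fillers, called its *tokens*. The tokens of a candidate are those of its rounds. Round $j$ proceeds as follows.

1. Search for words $\alpha_j,\alpha_j'$ over its keys such that $M$ has the same state after $\sigma\alpha_j$ and $\sigma\alpha_j'$. The word $\alpha_j$ must contain every key. The word $\alpha_j'$ must contain at least $r$ distinct keys but omit one of the $r-1$ least.
2. Let $\iota$ list the elements created earlier in this stage, before round $j$ opened, except for the tokens of the candidates. If there are no candidates, let $u$ and $v$ be empty. Otherwise, let $w_i$ list the tokens of candidate $i$. Search for $a,u,v$ satisfying Lemma 5(b) and (c), such that $M$ has the same state after $\sigma\alpha_j\iota u$ and $\sigma\alpha_j\iota v$. *Select* candidate $a$.
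3. Run $M$ on $\sigma\alpha_j\iota u$ followed by the fillers of round $j$ in order. Stop when at least $m$ of these fillers have been read and the memory is a set of at most $m$ of them. Let $\phi$ be the word of these fillers. To form the token list, list the memory first and pad it with other fillers from $\phi$. Put $\beta_j=\iota v\phi$.

To build a family of one round, run a round without candidates. To build a family of $c+1$ rounds, first build $n$ families of $c$ rounds. Then run a round with these as candidates, and add it to the selected one.

The stage builds a family $J$ of $h$ rounds in this way. Note that, for $j\in J$, the earlier members of $J$ form the selected candidate of round $j$, if it has candidates. The stage identifies the rounds in $J$ and their tokens with the groups and tokens of $\mathfrak C$. Finally, it creates one element for each cell of $\mathfrak C$. After that it creates only fillers.

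*The store $\mathfrak A_e$.* Let $Y$ be the memory and $x$ the input. If $Y$ is empty, or $x$ belongs to a later stage than the elements of $Y$, the new memory is $\{x\}$. Inputs from earlier stages are ignored.

Otherwise, let $j$ be the latest round with a key in $Y$, or 0 if there is none. If $x$ is a key of a later round, the new memory is $\{x,\min Y\}$. Failing that, ignore $x$ if $j=0$.

In the remaining cases, let $Q$ be the set of keys of round $j$ in $Y$, and put $P=Y-Q$. The sizes of these sets determine a *mode*.

| Mode | Condition |
|---|---|
| load | $P=\emptyset$ |
| fallback | $\lvert P\rvert=1$ and $\lvert Q\rvert<r$ |
| start | $\lvert P\rvert=1$ and $\lvert Q\rvert=r$, or $\lvert P\rvert\ge2$ and $\lvert Q\rvert=4$ |
| run, hunt, halt | $\lvert P\rvert\ge2$ and $\lvert Q\rvert=3,2,1$, respectively |

In load mode, on a key of round $j$, keep the $r$ largest keys of $Q\cup\{x\}$. Add any other input to the memory. In fallback mode, on a key of round $j$, keep $P$ and the $r-1$ least keys of $Q\cup\{x\}$. Ignore any other input.

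In the other modes, ignore incoming keys of round $j$, and discard stored keys as needed to indicate the next mode. Update $P$ as follows.

- Suppose that $P=\{y\}$ and neither $x$ nor $y$ is a cell. Replace $y$ by $x$ if $x$ is a filler of a round later than $j$. Also do so if $x$ is a token of candidate $i$ of round $j$, unless $y$ is a later-round filler or a token of a candidate equal to or beating $i$. Otherwise ignore $x$.

In all remaining cases a cell is at hand, so $J$ is known. Call the cells and the tokens of rounds in $J-\{j\}$ *relevant*, and ignore irrelevant inputs.

- Suppose that $P=\{y\}$, where $y$ is not a cell, and $x$ is a cell. If $y$ is relevant, enter hunt mode with $P=\{x,y\}$. Otherwise put $P=\{x\}$.
- In start mode with $P$ consisting of cells, add $x$ to $P$. If $x$ is a token, enter hunt mode. If $P$ now has $r$ cells, enter run mode when it is initial, and hunt mode otherwise.
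- In hunt mode, keep the $r$ least cells of $P\cup\{x\}$, together with the token in $P$ if there is one.
- In run mode, replace $P$ by $\delta(P,x)$. If this is undefined, enter halt mode with $P\cup\{x\}$.
- In halt mode, leave $P$ unchanged.

The memory never exceeds $r+3=k$ elements. Everything needed for an update can be found by replaying the construction until the elements involved have been created. Thus the stores $\mathfrak A_e$ are uniformly computable on reachable memories. Let $\mathcal L\in Bem_kTxt$ be the class given by Lemma 3.

*Verification.* Suppose that the $e$-th learner $M$ $Tem_mTxt$-identifies $\mathcal L$. Infinitely many stages would produce a text for $L_e$ with infinitely many mind changes. So there is a last stage, which begins with some word $\sigma$. After $\sigma$, no word over $L_e$ changes the conjecture of $M$, and $M$ acts as an $m$-store. We work in this stage from now on.

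**Claim 1.** Every round is completed.

*Proof of Claim.* Consider step 1. Let $X_0$ be the memory of $M$ after $\sigma$, and let $Q_0$ consist of the $r-1$ least keys of the round. For an $r$-set $\pi$ of other keys and a set $\kappa\subseteq Q_0$, let $X(\pi,\kappa)$ be the memory after $\sigma\pi\kappa$, with sets listed in increasing order.

On every word with the same content as $\sigma\pi\kappa$, the store $\mathfrak A_e$ ends with memory $\pi$. By Lemma 3(b), different sets $\pi$ therefore give different memories of $M$, whatever the sets $\kappa$.

Only $O(N^{r-1})$ possible memories contain fewer than $r$ keys outside $Q_0$, whereas there are $\binom{N-r+1}{r}$ choices of $\pi$. Since $N$ is large, some $\pi$ is contained in $X(\pi,\kappa)$ for every $\kappa$.

The rest of this memory consists of at most $t$ elements of $X_0\cup Q_0$. The number of possibilities is at most
$$\sum_{i\le t}\binom{3r}{i}\le(9r/t)^t\le540^{r/60}<2^{r-1}.$$
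Hence $X(\pi,\kappa)=X(\pi,\kappa')$ for some $\kappa\not\subseteq\kappa'$. Appending all keys outside $\kappa$ to both $\pi\kappa$ and $\pi\kappa'$ gives the required words.

Step 2 terminates by Lemma 5.

If step 3 did not terminate, every element created after the round's keys would be a filler of this round. So $M$ would be reading a text for $L_e$. Only finitely many other elements occur in that text, each finitely often. By Definition 2, they all eventually leave the memory, and step 3 terminates after all. □ (*Claim 1*)

Thus $J$ and the cells are created. For each $j\in J$, the learner has the same memory after $\sigma\alpha_j\beta_j$ and $\sigma\alpha_j'\beta_j$. This memory is an initial segment of the token list of round $j$.

**Claim 2.** Let $(j,w)$ be a play on $\mathfrak C$, and let $\alpha\in\{\alpha_j,\alpha_j'\}$. On any word with the same content as $\sigma\alpha\beta_jw$, the store $\mathfrak A_e$ ends with a key of round $j$ in memory. Moreover, one of the following holds.

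(a) It ends in fallback mode, holding the $r-1$ least keys of $\alpha$.

(b) Its final mode and set $P$ form an outcome of the play, where any token kept in hunt mode is disregarded.

*Proof of Claim.* Elements of earlier stages have no lasting effect, and $j$ is the latest round whose keys occur. Once a key of this round has been read, one is always kept. If fallback mode is entered for round $j$, then none of its keys has yet been discarded, and (a) follows.

Otherwise, the first $r$ distinct elements read from this stage are keys of round $j$. The relevant letters that occur are exactly those of $w$. Each relevant token is either a later-round filler or a token of the selected candidate. Conversely, every occurring element of these two kinds is relevant. All other candidate tokens that occur come from $v$, so their candidates are beaten by the selected one.

It follows that, before the first cell, a relevant token replaces any irrelevant element of $P$ and is never replaced by one. So the store enters hunt mode at the first cell exactly when a relevant token has preceded it. The remaining rules compute the outcome of the subsequence of relevant letters. This gives (b). □ (*Claim 2*)

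Color the sets of at most $m+1$ vertices of $\mathfrak C$ by the transitions of $M$, completed arbitrarily on unreachable memories. Include in the color of a group the size of the memory at the end of its round.

Take a homogeneous copy of $\mathfrak B$. On this copy, the transitions depend only on isomorphism types, and all groups have the same initial memory size. Extending the rule arbitrarily to the remaining types gives a follower.

By the choice of $\mathfrak B$, the copy contains plays $(j,w)$ and $(j',w')$ witnessing that this follower is unsound. The learner $M$ therefore reaches the same state after
$$\sigma\alpha_j\beta_jw\qquad\text{and}\qquad\sigma\alpha'_{j'}\beta_{j'}w'. \tag{2}$$
We show that $\mathfrak A_e$ separates the contents of these two words.

If $j\ne j'$, the final memory on the side with the later label always contains a key of that round. No such key occurs on the other side.

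If $j=j'$, the plays have no common outcome. Equal memories have equal modes, so by Claim 2 a common final memory would have to be in fallback mode. This is impossible, because $\alpha_j$ and $\alpha'_j$ have different sets of $r-1$ least keys.

Thus the words in (2) contradict Lemma 3(b). □ (*Theorem 9*)

**Corollary 10**

(a) For each $k\ge240$, some indexable class of infinite languages belongs to $Bem_kTxt$ but not to $Tem_mTxt$ for any $m\le\frac{61}{60}k-4$.

(b) There is no function $f(k)=k+o(k)$ such that, for all $k$, every class of infinite languages in $Bem_kTxt$ belongs to $Tem_{f(k)}Txt$.

*Proof of Corollary.* Apply Theorem 9 with $d=\lfloor k/60\rfloor-4$. □ (*Corollary 10*)

## 5 Conclusion

On infinite languages, one additional example compensates for the loss of permanence when the memory has size one [JLMZ10]. For large memories, we have shown that a constant fraction of additional examples is necessary, even for indexable classes. This answers Problem 27(b) of [JLMZ10] affirmatively for every pair $Bem_kTxt$, $Tem_mTxt$ with $240\le k\le m\le\frac{61}{60}k-4$.

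The constant $1/60$ has not been optimized. Our argument does not cover $k<240$, and we prove no upper bound. It would be interesting to determine the best asymptotic ratio, and the least $k$ for which one additional example is insufficient.
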